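# Lower Bounds on the Inner Work of the Inexact Regularized Proximal Newton Method under the Luo–Tseng Error Bound Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact regularized proximal Newton (IRPN) method of Yue, Zhou and So converges superlinearly on convex composite problems with the Luo–Tseng error bound (EB) property. We show that once the work of the inner solver is counted, this property is not a substitute for strong convexity. Let the smooth part have a $1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let $\kappa\ge144$ be the EB constant. At an iterate with residual $r$, IRPN uses the regularization $cr^\rho$ and the inner tolerance $\eta r^{1+\rho}$. Consider any inner solver, possibly randomized, that accesses the smooth part through values, gradients and Hessian-vector products. For all small $r$, in the worst case over problems of unrestricted dimension, one inner problem costs at least an absolute constant times

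$$\rho\Big(\sqrt\kappa+\frac{c\,\kappa^{3/2}}{\eta}\Big)\log\frac1r\quad(0<\rho<1),\qquad \Big(\sqrt\kappa+\frac{c\,\kappa^{3/2}}{\eta}+\frac{L_2\kappa^{5/2}}{\eta}\Big)\log\frac1r\quad(\rho=1)$$

oracle calls. The first bound holds already for least squares with sign constraints. We prove matching upper bounds when $\rho<1$ or $c\ge2\kappa L_2$. Thus, for fixed parameters with $\rho>0$, the worst-case cost of IRPN grows faster in $\kappa$ than that of the unaccelerated proximal gradient method. We also show that any increase in the tolerance exponent $1+\rho$ makes the cost polynomial in $1/r$.

## 1 Introduction

Constrained and regularized estimation problems are commonly written as

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1}$$

with $f$ smooth and convex and $g$ closed, proper and convex. Let $r(x)=\|x-\operatorname{prox}_g(x-\nabla f(x))\|$. At an iterate $x^k$ with $r=r(x^k)$, the IRPN method of Yue, Zhou and So [19] approximately minimizes $q_k=f_k+g$, where

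$$f_k(x)=f(x^k)+\nabla f(x^k)^T(x-x^k)+\tfrac12(x-x^k)^TH_k(x-x^k),\qquad H_k=\nabla^2f(x^k)+cr^\rho I.\tag{2}$$

Near the solution set, this *inner problem* must be solved until its own residual is at most $\eta r^{1+\rho}$. The rule is adapted from Byrd, Nocedal and Oztoprak [3]. The main theorem of [19] gives convergence of order $1+\rho$ for $\rho\in(0,1]$, with restrictions on $c$ and $\eta$ if $\rho=1$. In place of strong convexity, it assumes that the distance to the solution set is locally at most $\kappa\,r(x)$. The authors observe that a higher order need not mean a lower total cost, and they leave the choice of $\rho$ open.

The outer iteration is now well understood. Mordukhovich et al. [10] allow Hölderian error bounds and let the tolerance have its own exponent. Liu et al. [9] and vom Dahl and Kanzow [18] treat non-convex $f$. Lee and Wright [7] weaken the smoothness assumptions and obtain quadratic convergence with a line search that needs no knowledge of $\kappa$. These superlinear rates all count outer iterations. The analyses in [6, 14] do account for inner iterations, but concern sublinear or linear outer rates.

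If $\nabla f$ is $1$-Lipschitz and $f$ is $(1/\kappa)$-strongly convex, the inner work is easy to determine. Each inner problem has condition number $O(\kappa)$, so an accelerated inner solver gives a local total cost of order $\sqrt\kappa\log(1/\epsilon)$. Under the EB property alone, first-order methods applied directly to (1) retain this cost [11], but the inner problems of IRPN can have condition number of order $r^{-\rho}$. Generic acceleration then needs about $r^{-\rho/2}$ steps per inner problem. The only applicable lower bound that we know of is the classical one for quadratics, of order $\sqrt\kappa$ times a logarithm [12], which was recently extended to randomized algorithms [4, 15]. This leaves open whether a good inner solver can recover the cost of the strongly convex case.

We show that none can. The table gives the local worst-case number of oracle calls needed to reach $r\le\epsilon$, divided by $\log(1/\epsilon)$, as $\epsilon\to0$. The dimension is unrestricted, and $\rho$, $\eta$ and $L_2>0$ are fixed. The last two rows are proved here.

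| Method | Dependence on $\kappa$ |
|---|---|
| IRPN with strongly convex $f$ | $O(\kappa^{1/2})$ |
| Accelerated first-order method under the EB | $O(\kappa^{1/2})$ |
| Proximal gradient method under the EB | $O(\kappa)$ |
| IRPN under the EB, $0<\rho<1$, fixed $c$, best inner solver | $\Theta(\kappa^{3/2})$ |
| IRPN under the EB, $\rho=1$, best $c$, best inner solver | $\Theta(\kappa^{5/2})$ |

Our main contribution is the lower bound (Theorem 1). We construct problems for which every acceptable inner solution must nearly solve a linear system that is much worse conditioned than (1). Hard linear systems also underlie the saddle-point lower bounds of Ouyang and Xu [13]. Here the system is placed in the shape of the solution set, where it does not affect the EB constant. Second, we show that the bound is sharp if $\rho<1$ or $c\ge2\kappa L_2$ (Theorem 2). Third, under the same condition, we show that a tolerance $\eta r^{1+\gamma}$ with $\gamma>\rho$, as permitted in [10], costs $r^{-\min\{\gamma-\rho,\,\rho/2\}+o(1)}$ calls (Corollary 2). Hence the exponent chosen in [19] is the largest one with logarithmic cost.

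Section 2 fixes the problem class and collects known results. Section 3 defines the oracle model. Section 4 states and proves the bounds, and Section 5 discusses what remains open.

*Notation.* We write $F^*$ and $\mathcal X$ for the optimal value and the solution set of (1), and $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal X$. Unmarked norms are Euclidean or spectral. The symbols $\lesssim$ and $\gtrsim$ hide **absolute** constants. From Section 3 on, the symbols $O,\Theta,o$ and the phrase "small $r$" refer to $r\to0$. They may depend on $\kappa$, $L_2$ and the parameters of the method, but never on the instance or its dimension.

## 2 Preliminaries

Fix $\kappa\ge144$ and $L_2\ge0$. Let $\mathcal P(\kappa,L_2)$ be the class of problems (1), in all dimensions, that satisfy Assumptions 1 and 2.

**Assumption 1.** The functions $f$ and $g$ are closed, proper and convex, $\operatorname{dom}g$ is closed, and $\mathcal X\neq\emptyset$. On an open convex set containing $\operatorname{dom}g$, the function $f$ is twice differentiable, $\nabla f$ is $1$-Lipschitz, and $\nabla^2f$ is $L_2$-Lipschitz.

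### 2.1 Residual Functions

Put $R(x)=x-\operatorname{prox}_g(x-\nabla f(x))$, so that $r(x)=\|R(x)\|$. The following properties are standard.

**Proposition 1.** *Let Assumption 1 hold and let $x\in\operatorname{dom}g$.*

*(a) We have $r(x)\le\|v\|$ for all $v\in\partial F(x)$.*

*(b) There is a $v\in\partial F(x-R(x))$ with $\|v\|\le r(x)$.*

*(c) If $x,x'\in\mathcal X$, then $\nabla f(x)=\nabla f(x')$ and $\nabla^2f(x)(x'-x)=0$.*

*Parts (a) and (b) also hold if $\nabla f$ is only $2$-Lipschitz.*

*Proof.* For (a), use $x=\operatorname{prox}_g(x-\nabla f(x)+v)$ and non-expansiveness. For (b), take $v=R(x)+\nabla f(x-R(x))-\nabla f(x)$. This equals $(I-\bar H)R(x)$ for an averaged Hessian $0\preceq\bar H\preceq2I$. For (c), monotonicity of $\partial g$ gives $\langle\nabla f(x')-\nabla f(x),x'-x\rangle\le0$. Since the Hessian is continuous and positive semidefinite, it annihilates $x'-x$ at every point of $[x,x']$. ∎

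### 2.2 The Luo–Tseng Error Bound Property

**Assumption 2.** We have $\operatorname{dist}(x)\le\kappa\,r(x)$ for all $x\in\operatorname{dom}g$ with $r(x)\le1$.

This is the EB property of [19], with threshold $1$ and a constant that does not depend on the level set. It implies quadratic growth; cf. [5].

**Proposition 2.** *If $x\in\operatorname{dom}g$ and $\operatorname{dist}(x)\le1$, then $F(x)-F^*\ge\operatorname{dist}(x)^2/(4\kappa)$.*

*Proof.* Let $x'$ minimize $F+\|\cdot-x\|^2/(2\kappa)$. Then $\|x-x'\|\le\operatorname{dist}(x)$ and $(x-x')/\kappa\in\partial F(x')$. Proposition 1(a) and Assumption 2 give $\operatorname{dist}(x')\le\|x-x'\|$, so $\operatorname{dist}(x)\le2\|x-x'\|$. Finally, $F(x)-F(x')\ge\|x-x'\|^2/\kappa$ by the subgradient inequality. ∎

A proximal gradient step $x^+=x-R(x)$ satisfies the standard inequality $\operatorname{dist}(x^+)^2\le\operatorname{dist}(x)^2-2(F(x^+)-F^*)$. With Proposition 2, this gives the $O(\kappa)$ entry of the table.

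### 2.3 Known Complexity Results

For $\chi\ge2$, let $\mathcal A_N(\chi)$ be the set of symmetric $N\times N$ matrices whose eigenvalues have absolute value in $[1/(2\chi),1/2]$. The next result is [4, Theorem 2.8], rescaled. Its proof there, through Proposition 2.2, Theorem 2.4 and Lemma 2.5, uses only matrices with spectrum in $[-\chi,-1]\cup[1,\chi]$.

**Fact 1.** *Let $\chi\ge2$ and let $N$ be sufficiently large in terms of $\chi$. Suppose that a randomized algorithm, for every $A\in\mathcal A_N(\chi)$ and $b\in\mathbb R^N$, makes at most $T$ products with $A$ and returns $y$ with $\|Ay-b\|\le\|b\|/N$ with probability at least $5/6$. Then $T\gtrsim\chi\log N$.*

The upper bounds use two accelerated methods. Each iteration of either method evaluates one gradient and one proximal map.

**Fact 2.** *Let $\phi=\psi+g$ have a minimizer $x^*$, where $\psi$ is convex and $\nabla\psi$ is $L$-Lipschitz on $\operatorname{dom}g$.*

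*(a) ([17]; cf. [2]) From $x_s\in\operatorname{dom}g$, one can compute in $T$ iterations, evaluating $\nabla\psi$ only on $\operatorname{dom}g$, a point $x$ with $\phi(x)-\phi(x^*)\lesssim L\|x_s-x^*\|^2/T^2$.*

*(b) ([8], FISTA followed by FISTA-G) If $\nabla\psi$ is $L$-Lipschitz on $\mathbb R^n$, then from any $x_s\in\mathbb R^n$ one can compute in $T$ iterations a point $x$ and a vector $e\in\partial\phi(x)$ with $\|e\|\lesssim L\|x_s-x^*\|/T^2$.*

## 3 The Inner Problem of IRPN

Fix $c,\eta>0$, $\rho\in(0,1]$, $\gamma\ge\rho$ and $0<\theta<\zeta<1/2$. For an iterate $x^k\in\operatorname{dom}g$ with $r=r(x^k)\in(0,1)$, put

$$\mu=cr^\rho,\qquad\tau=\eta r^{1+\gamma},\qquad\nu=\mu\kappa r+L_2\kappa^2r^2.$$

The quantity $\nu=\Theta(r^{1+\rho})$ bounds the model error $\|\nabla f_k-\nabla f\|$ at the solution nearest to $x^k$. We take $r$ small enough that $\mu\le1$. Then Proposition 1(a),(b) applies to $q_k$, whose residual map and residual function we denote by $R_k$ and $r_k$.

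Let $\ell_k(x)=f(x^k)+\nabla f(x^k)^T(x-x^k)+g(x)$. The inner solver must return $\hat x\in\operatorname{dom}g$ with

$$r_k(\hat x)\le\tau,\tag{3a}$$

$$q_k(x^k)-q_k(\hat x)\ge\zeta\big(\ell_k(x^k)-\ell_k(\hat x)\big).\tag{3b}$$

IRPN then backtracks along $\hat x-x^k$. It takes the unit step $x^{k+1}=\hat x$ if

$$F(x^k)-F(\hat x)\ge\theta\big(\ell_k(x^k)-\ell_k(\hat x)\big).\tag{4}$$

The method of [19] is the case $\gamma=\rho$, $\eta<1$.

An *oracle call* takes $x\in\operatorname{dom}g$ and $h\in\mathbb R^n$ and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)h$. An *inner solver* is any randomized algorithm that accesses $f$ only through such calls. It is given $x^k$, $r$, $\kappa$, $L_2$, the parameters, and a full description of $g$. All other computation is free.

Let $W(r)$ be the least $T$ for which some inner solver, using at most $T$ calls, satisfies (3a) and (3b) with probability at least $1/2$ for every problem in $\mathcal P(\kappa,L_2)$ and every $x^k$ with $r(x^k)=r$.

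The following lemma shows that a small subgradient of $q_k$ meets all the requirements. Part (a) is essentially [19, Lemmas 4 and 5].

**Lemma 1.** *Let $r$ be small, and let $v\in\partial q_k(\hat x)$ satisfy $\|v\|\le\tau$. Then*

*(a) $\|\hat x-x^k\|=O(r)$;*

*(b) conditions (3a), (3b) and (4) hold, and $r(\hat x)=O(r^{1+\rho})$.*

*Proof.* Let $\bar x$ be the projection of $x^k$ onto $\mathcal X$. The vector $\nabla f_k(\bar x)-\nabla f(\bar x)$ lies in $\partial q_k(\bar x)$ and has norm at most $\nu$. By strong convexity, $\|\hat x-\bar x\|\le(\nu+\tau)/\mu=O(r)$. This proves (a).

Condition (3a) follows from Proposition 1(a). Put $d=\hat x-x^k$ and $\Delta=\ell_k(x^k)-\ell_k(\hat x)$. Since $v-H_kd\in\partial\ell_k(\hat x)$, we have $\Delta\ge d^TH_kd-\tau\|d\|$. Hence

$$q_k(x^k)-q_k(\hat x)=\Delta-\tfrac12d^TH_kd\ge\tfrac12\Delta-o(r^2).\tag{5}$$

Next, $R(x^k)\in\partial\ell_k(x^k-R(x^k))$. By convexity, $x'=x^k-R(x^k)/2$ therefore satisfies $\ell_k(x^k)-\ell_k(x')\ge r^2/2$, and so $q_k(x^k)-q_k(x')\ge r^2/4$. As $q_k(\hat x)\le q_k(x')+\tau\|\hat x-x'\|$, we obtain

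$$\Delta\ge q_k(x^k)-q_k(\hat x)\ge r^2/5.$$

Now (5) and $\zeta<1/2$ give (3b). The bound $F(\hat x)\le q_k(\hat x)+L_2\|d\|^3/6$ and $\theta<\zeta$ give (4). Finally, $r(\hat x)\le\tau+\mu\|d\|+L_2\|d\|^2/2=O(r^{1+\rho})$. ∎

## 4 Complexity Analysis of IRPN

The cost of an inner problem is governed by

$$\Gamma(r)=\sqrt\kappa\,\Big(1+\frac\nu\tau\Big).$$

**Theorem 1 (Lower Bound).** *Let $\kappa\ge144$, $L_2\ge0$, $c,\eta>0$, $\rho\in(0,1]$ and $\rho\le\gamma<3\rho/2$. For all small $r$,*

$$W(r)\gtrsim(3\rho-2\gamma)\,\Gamma(r)\log(1/r).$$

*This holds even if only (3a) is required. For $L_2=0$, it holds on linear least squares problems in which each variable is free or non-negative.*

**Theorem 2 (Upper Bound).** *Let $\kappa\ge144$, $L_2\ge0$, $c,\eta>0$, $\rho\in(0,1]$ and $\gamma\ge\rho$. Suppose that*

$$\rho<1\quad\text{or}\quad c\ge2\kappa L_2.\tag{6}$$

*For all small $r$, a deterministic inner solver finds $\hat x$ and $v\in\partial q_k(\hat x)$ with $\|v\|\le\tau$, using $\lesssim\rho\,\Gamma(r)\log(1/r)$ oracle calls and proximal maps of multiples of $g$. In particular, $W(r)\lesssim\rho\,\Gamma(r)\log(1/r)$.*

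For $\gamma=\rho$, the two bounds agree up to an absolute constant. In that case $\Gamma(r)$ tends to

$$\Gamma_*=\begin{cases}\sqrt\kappa+c\,\kappa^{3/2}/\eta,&0<\rho<1,\\[2pt] \sqrt\kappa+c\,\kappa^{3/2}/\eta+L_2\kappa^{5/2}/\eta,&\rho=1.\end{cases}$$

**Corollary 1 (Total Cost).** *Let $\gamma=\rho$. There are an absolute constant $C$ and a number $\bar r>0$, depending only on $\kappa$, $L_2$ and the parameters, such that the following hold for $0<\epsilon\le\bar r^2$.*

*(i) For every inner solver, there are a problem in $\mathcal P(\kappa,L_2)$ and a point $x^0$ with $r(x^0)=\sqrt\epsilon$ such that, with probability greater than $1/2$, IRPN has not completed its first iteration within $C^{-1}\rho\,\Gamma_*\log(1/\epsilon)$ calls.*

*(ii) Under (6), IRPN with the solver of Theorem 2 reaches $r(x^k)\le\epsilon$ within $C\,\Gamma_*\log(1/\epsilon)$ calls, on every problem in $\mathcal P(\kappa,L_2)$ and from every $x^0$ with $r(x^0)\le\bar r$.*

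**Corollary 2 (Tighter Tolerances).** *Let $\gamma>\rho$. Then $W(r)\ge r^{-\min\{\gamma-\rho,\,\rho/2\}+o(1)}$, with equality under (6).*

These results give a worst-case answer to the tuning question in [19]. For $\rho<1$, the cost $\sqrt\kappa$ of the strongly convex case is recovered exactly when $c\lesssim\eta/\kappa$. For $\rho=1$ and $\eta<1$, every choice of $c$ has $\Gamma_*\ge L_2\kappa^{5/2}$. If $\eta$ may exceed $1$, as in [7], then $c\ge2\kappa L_2$ and $\eta\ge c\kappa$ give quadratic convergence of the residuals with $\Gamma_*\lesssim\sqrt\kappa$.

The proof of Theorem 1 rests on the following picture. In two of its blocks of variables, the solution set resembles the cone $\{(y,t):t\ge\sqrt\kappa\,\|Ay-b\|\}$. One can enter this cone by raising $t$, so the EB constant does not depend on the conditioning of $A$. In the inner problem, however, the model error acts as a force of order $\nu$ toward the apex $(A^{-1}b,0)$. The regularization supplies the part $\mu\kappa r$, and the variation of the Hessian supplies the part $L_2\kappa^2r^2$. If $A$ has condition number $\chi$, this force leaves a residual of order at least $\sqrt\kappa\,\nu/\chi$, except very near the apex. For $\chi$ a small multiple of $\sqrt\kappa\,\nu/\tau$, the solver must therefore solve $Ay=b$.

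### 4.1 Technical Lemmas

Let $A\in\mathcal A_N(\chi)$, $b\in\mathbb R^N$ and $m=2^N$. Let $U\in\mathbb R^{m\times N}$ have as its rows all sign vectors, divided by $\sqrt m$. Then

$$U^TU=I,\qquad\|U\xi\|_1/\sqrt m\ge\|\xi\|/2\quad\text{for all }\xi\in\mathbb R^N.\tag{7}$$

The inequality is Khintchine's. Indeed, if $Z$ is the inner product of $\xi$ with a random sign vector, then $\mathbb EZ^2=\|\xi\|^2$ and $\mathbb EZ^4\le3\|\xi\|^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|\xi\|/\sqrt3$.

Set $a=3/\sqrt\kappa\le1/4$ and $\omega=L_2/(64a^2)$. For $x=(y,p,p',t,u)\in\mathbb R^N\times\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R$, define

$$e=U(Ay-b)-a(p-p'),\qquad\sigma=\mathbf 1^T(p+p')/\sqrt m,$$

$$f(x)=\frac12\|e\|^2+\frac{a^2}2\Big[(\sigma-t)^2+u^2+\frac{u^2}{1+\omega\sigma}\Big].\tag{8}$$

The last term is the usual closed convex quadratic-over-linear function. Let $g$ be the indicator function of

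$$\{x:\ p\ge0,\ p'\ge0,\ \omega|u|\le1/4\}.$$

For $L_2=0$, this is a linear least squares problem with sign constraints, which falls under scenario (S2) of [19].

**Lemma 2.** *This problem belongs to $\mathcal P(\kappa,L_2)$, for every $\chi$, $A$ and $b$.*

*Proof.* Work on the open convex set $\{\omega|u|<1/2,\ \omega\sigma>-1/2\}$. There $\alpha=1+\omega\sigma>1/2$, and $s=\omega u/\alpha$ satisfies $|s|<1$. Let $h$ be a unit vector, and let $h_u$ and $h_\sigma$ be the derivatives of $u$ and $\sigma$ along $h$. Then $|h_\sigma|\le\sqrt2$ and $(h_u-sh_\sigma)^2\le3$. The second and third derivatives of $u^2/(2\alpha)$ along $h$ are

$$\frac{(h_u-sh_\sigma)^2}{\alpha}\in[0,6]\qquad\text{and}\qquad-\frac{3\omega h_\sigma(h_u-sh_\sigma)^2}{\alpha^2}.$$

Therefore $\|\nabla^2f\|\le(\frac14+2a^2)+3a^2+a^2+6a^2\le1$. The third derivative of $f$ along $h$ has absolute value at most $36\sqrt2\,a^2\omega\le L_2$. The norm of a symmetric trilinear form is attained on the diagonal, so $\nabla^2f$ is $L_2$-Lipschitz.

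Given $x\in\operatorname{dom}g$, add $e_+/a$ to $p$ and $e_-/a$ to $p'$, where $e_\pm$ are the positive and negative parts of $e$. This makes $e$ zero and raises $\sigma$ by at most $\|e\|/a$. Then set $t$ equal to the new $\sigma$, and set $u=0$. The resulting point has $F=0$. Hence $F^*=0$ and

$$\operatorname{dist}(x)^2\le\frac{\|e\|^2}{a^2}+\Big(|\sigma-t|+\frac{\|e\|}a\Big)^2+u^2\le\frac6{a^2}F(x).$$

Apply this at $x^+=x-R(x)$. By Proposition 1(b) and convexity, $F(x^+)\le r(x)\operatorname{dist}(x^+)$. Thus $\operatorname{dist}(x)\le(1+6/a^2)\,r(x)\le\kappa\,r(x)$. ∎

**Lemma 3.** *Let $r$ be small and $\|b\|\le r/2$. There is a $\delta\in[\kappa r/27,\kappa r/18]$ such that $x^0=(0,0,0,-\delta,\delta)$ lies in $\operatorname{dom}g$ and $r(x^0)=r$. It can be determined from $b$ and $Ab$.*

*Proof.* For small $r$, we have $\omega\delta<1/4$ on the whole interval. The $y$-, $t$- and $u$-components of $R(x^0)$ are $-Ab$, $-a^2\delta$ and $2a^2\delta$. Its $p$- and $p'$-components are

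$$\min\Big\{0,\ \pm aUb+a^2\delta\big(1-\tfrac{\omega\delta}2\big)\mathbf 1/\sqrt m\Big\},$$

each of norm at most $a\|b\|$. Hence $5a^4\delta^2\le r(x^0)^2\le5a^4\delta^2+\|b\|^2$. At the two endpoints, $a^2\delta$ equals $r/3$ and $r/2$, which gives $r(x^0)<r$ and $r(x^0)>r$, respectively. The claim follows by continuity. ∎

The next lemma is the central step.

**Lemma 4.** *Let $r$ be small and suppose that*

$$\nu\ge10^8\tau,\qquad\chi=10^{-8}\sqrt\kappa\,\frac\nu\tau,\qquad\|b\|\le\min\Big\{\frac r2,\frac\tau{2\chi\mu}\Big\}.\tag{9}$$

*Let $x^0$ be as in Lemma 3. If $\hat x$ satisfies (3a) for the inner problem at $x^0$, then its $y$-component satisfies $\|A\hat y-b\|=O(r^{1+\rho})$.*

*Proof.* Write $x=\hat x-R_0(\hat x)=(y,p,p',t,u)$. By Proposition 1(b), there is a $v\in\partial q_0(x)$ with $\|v\|\le\tau$. By Lemma 1(a), $\|x-x^0\|=O(r)$. In particular, $0\le\sigma=O(r)$, and the constraint on $u$ is inactive.

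Expanding (8) to second order at $x^0$ gives

$$f_0(x)=\frac12\|e\|^2+\frac{a^2}2\Big[(\sigma-t)^2+u^2+(u-\omega\delta\sigma)^2+\omega\delta^2\sigma\Big]+\frac\mu2\|x-x^0\|^2.$$

The derivative of the middle term with respect to $\sigma$ is $\pi=\pi_1+\pi_2$, where

$$\pi_1=a^2(\sigma-t),\qquad\pi_2=a^2\omega\delta\Big(\frac\delta2-u+\omega\delta\sigma\Big).$$

*Step 1: the size of $\pi$.* The $t$-component of $v$ is $v_t=-\pi_1+\mu(t+\delta)$. Substituting $t=\sigma-\pi_1/a^2$, and using $\mu\le a^2$ for small $r$, we get

$$\pi_1=\frac{\mu(\sigma+\delta)-v_t}{1+\mu/a^2}\ge\frac{\mu\delta}2-\tau,\qquad\pi_1=O(r^{1+\rho}).$$

The $u$-component is $v_u=a^2(2u-\omega\delta\sigma)+\mu(u-\delta)$, so $u=O(r^{1+\rho})$. Hence $\pi_2=(L_2\delta^2/128)(1+o(1))$. Since $\delta\ge\kappa r/27$ and $128\cdot27^2<10^5$, it follows that

$$\pi\ge10^{-5}\nu-\tau\ge10^{-6}\nu,\qquad\pi=O(r^{1+\rho}).$$

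By (9), this implies

$$\tau\le\pi/8,\qquad4a\chi\tau=12\cdot10^{-8}\nu\le\pi/8.\tag{10}$$

*Step 2: the $y$-component.* Put $\xi=Ay-b$ and $y^*=A^{-1}b$. Since $\|A^{-1}\|\le2\chi$, we have $\|y-y^*\|\le2\chi\|\xi\|$ and $\mu\|y^*\|\le\tau$. From $v_y=AU^Te+\mu y$ we obtain

$$\langle e,U\xi\rangle=\langle v_y-\mu y^*,\,y-y^*\rangle-\mu\|y-y^*\|^2\le4\chi\tau\|\xi\|.\tag{11}$$

*Step 3: the constrained components.* Put $D=a(p-p')=U\xi-e$. If $D_i>0$, then $p_i>0$, and so

$$(v_p)_i=-ae_i+\pi/\sqrt m+\mu p_i.$$

If $D_i<0$, then $p_i'>0$, and so

$$(v_{p'})_i=ae_i+\pi/\sqrt m+\mu p'_i.$$

Multiply the relevant identity by $|D_i|$, sum over $i$, and drop the non-negative terms containing $\mu$. This gives

$$\pi\|D\|_1/\sqrt m\le a\langle e,D\rangle+\tau\|D\|.$$

By (7), $\|D\|_1/\sqrt m\ge\|\xi\|/2-\|e\|$ and $\|D\|\le\|\xi\|+\|e\|$. By (11), $\langle e,D\rangle\le4\chi\tau\|\xi\|-\|e\|^2$. Therefore

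$$\Big(\frac\pi2-\tau-4a\chi\tau\Big)\|\xi\|\le(\pi+\tau)\|e\|-a\|e\|^2\le\frac{(\pi+\tau)^2}{4a}.$$

With (10), this yields $\|\xi\|\le2\pi/a=O(r^{1+\rho})$. Since $\|\hat y-y\|\le\tau$, the lemma follows. ∎

### 4.2 Proof of Theorem 1

Suppose that an inner solver satisfies (3a) with probability at least $1/2$ using at most $T$ calls. We turn it into a solver for linear systems. There are two cases.

*Case 1: $\nu\ge10^8\tau$.* Take $\chi$ from (9). Given $A\in\mathcal A_N(\chi)$ and $b\ne0$, rescale $b$ so that the last inequality in (9) is an equality. Then $\|b\|=\Theta(r^{1+2\gamma-2\rho})$. Run the solver on problem (8) at the point of Lemma 3. By Lemmas 2 and 4, with probability at least $1/2$,

$$\|A\hat y-b\|/\|b\|=O(r^{3\rho-2\gamma}).$$

*Case 2: $\nu<10^8\tau$.* Take $\chi=\sqrt\kappa/2$, $f(y)=\frac12\|Ay-b\|^2$ and $g=0$. This problem is $(1/\kappa)$-strongly convex and belongs to $\mathcal P(\kappa,L_2)$. Rescale $b$ so that $\|Ab\|=r$, and run the solver at $x^0=0$. Condition (3a) reads $\|A(A\hat y-b)+\mu\hat y\|\le\tau$. By Lemma 1(a), it implies $\|A\hat y-b\|=O(r^{1+\rho})$. Since $\|b\|\ge2r$, the relative residual is $O(r^\rho)$, and hence $O(r^{3\rho-2\gamma})$.

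In both cases $\chi\ge2$ and $\chi\gtrsim\Gamma(r)$. The function $g$ does not depend on $A$, and each oracle call can be simulated with four products with $A$. One further product sets up the instance, and another checks the output. So for small $r$, one *trial* uses at most $4T+2$ products and, with probability at least $1/2$, achieves the relative residual

$$\epsilon_r=r^{(3\rho-2\gamma)/2}.$$

The threshold for $r$ does not depend on $N$.

Now apply iterative refinement. Run a trial with the current residual as the right-hand side, and keep the correction if the trial succeeds. After $J=\lceil\log N/\log(1/\epsilon_r)\rceil$ successes, the relative residual is at most $1/N$. The expected number of trials is at most $2J$. By Markov's inequality, $12J$ trials suffice with probability at least $5/6$. Fact 1 gives

$$12J(4T+2)\gtrsim\chi\log N.$$

Letting $N\to\infty$, we obtain $4T+2\gtrsim(3\rho-2\gamma)\Gamma(r)\log(1/r)$. The right-hand side tends to infinity as $r\to0$, so the additive constant can be dropped. ∎

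### 4.3 Proof of Theorem 2

The solver first finds a point $z$ very close to $\mathcal X$. It then treats the quadratic form of $\nabla^2f(z)$ as a penalty, and doubles its weight between inexact proximal steps. The relative error test is in the spirit of Solodov and Svaiter [16]. Geometrically increasing proximal weights were used by Allen-Zhu [1] to obtain small gradients.

By (6), for small $r$ we have

$$L_2\kappa r\le\mu/2,\qquad\mu\kappa r\le\nu\le\tfrac32\mu\kappa r.\tag{12}$$

*Step 1: finding $z$.* Let $z_0=x^k$, and let $z_i^*$ minimize $F+\|\cdot-z_i\|^2/(16\kappa)$. As in Proposition 2, $\|z_i^*-z_i\|\le\operatorname{dist}(z_i)$ and $\operatorname{dist}(z_i^*)\le\operatorname{dist}(z_i)/8$. By Fact 2(a) and strong convexity, $\lesssim\sqrt\kappa$ iterations produce $z_{i+1}\in\operatorname{dom}g$ with $\|z_{i+1}-z_i^*\|\le\|z_i-z_i^*\|/8$. Thus

$$\operatorname{dist}(z_{i+1})\le\tfrac14\operatorname{dist}(z_i),\qquad\|z_{i+1}-z_i\|\le\tfrac98\operatorname{dist}(z_i).$$

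After $\lceil\log_4(\kappa r^{-2\rho})\rceil$ rounds, we have a point $z$ with

$$\|z-x^k\|\le\tfrac32\kappa r,\qquad\operatorname{dist}(z)\le r^{1+2\rho}=o(\nu).\tag{13}$$

For small $r$, this costs $\lesssim\rho\sqrt\kappa\log(1/r)$ calls.

*Step 2: a family of models.* Put $G=\nabla^2f(z)$, $B=G^{1/2}$ and $E=H_k-G$. The matrix $B$ is used only in the analysis. By (12) and (13), $\frac\mu4I\preceq E\preceq2\mu I$. For $\lambda\in[0,1]$, define

$$Q_\lambda(x)=\nabla f_k(z)^T(x-z)+\tfrac12(x-z)^T(E+\lambda G)(x-z)+g(x).$$

Each $Q_\lambda$ is $(\mu/4)$-strongly convex, and $Q_1$ equals $q_k$ up to a constant. A gradient of the smooth part costs two oracle calls.

**Lemma 5.** *Let $r$ be small and $\lambda\in(0,1]$. If $v\in\partial Q_\lambda(x)$ and $\|v\|\le2\nu$, then*

$$\|x-z\|\le25\kappa r,\qquad\lambda\|B(x-z)\|\le124\sqrt\kappa\,\nu.$$

*Proof.* Let $\bar x$ and $\bar z$ be the projections of $x$ and $z$ onto $\mathcal X$. By Proposition 1(c), $\nabla f(\bar x)=\nabla f(\bar z)$. By (13),

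$$\|\nabla f_k(z)-\nabla f(\bar z)\|\le\tfrac32\nu+o(\nu).$$

Since $-\nabla f(\bar z)\in\partial g(\bar z)$, the set $\partial Q_\lambda(\bar z)$ contains a vector of norm at most $2\nu$. Strong convexity gives $\|x-\bar z\|\le16\nu/\mu\le24\kappa r$. This proves the first bound.

By Proposition 1(c), $\nabla^2f(\bar z)(\bar x-\bar z)=0$. Hence

$$\|B(\bar x-\bar z)\|^2\le L_2\|z-\bar z\|\,\|\bar x-\bar z\|^2=O(r^{3+2\rho})=o(\nu^2).$$

Consequently, $\|G(\bar x-z)\|\le\|B(\bar x-z)\|\le\nu$ for small $r$. The vector $s=v-\nabla f_k(z)-(E+\lambda G)(x-z)$ lies in $\partial g(x)$, and the preceding estimates give

$$\|s+\nabla f(\bar x)+\lambda G(x-\bar x)\|\le2\nu+2\nu+50\nu+\nu=55\nu.\tag{14}$$

Put

$$S=\langle s+\nabla f(\bar x),x-\bar x\rangle+\|B(x-\bar x)\|^2.$$

The first summand is non-negative by monotonicity of $\partial g$. Since $\lambda\le1$, taking the inner product in (14) with $x-\bar x$ yields $\lambda S\le55\nu\|x-\bar x\|$.

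On the other hand, the Hessian of $f$ differs from $G$ by $O(r)$ on $[x,\bar x]$. By Proposition 2,

$$\frac{\|x-\bar x\|^2}{4\kappa}\le F(x)-F^*\le\langle\nabla f(x)+s,x-\bar x\rangle\le S+O(r)\|x-\bar x\|^2.$$

Thus $\|x-\bar x\|^2\le5\kappa S$, and so $\lambda\sqrt S\le55\sqrt{5\kappa}\,\nu\le123\sqrt\kappa\,\nu$. The second bound follows from $\|B(x-z)\|\le\sqrt S+\nu$. ∎

*Step 3: the iteration.* Put

$$\tau'=\min\{\tau,\nu\},\qquad K=(200\sqrt\kappa\,\nu/\tau')^2,$$

so that $\sqrt K\le200\,\Gamma(r)$. Choose the integer $J$ with $\mu\le2^{-J}<2\mu$, and let $\lambda_j=2^{j-J}$ for $0\le j\le J$. We construct points $x_j$ and vectors $v_j\in\partial Q_{\lambda_j}(x_j)$.

The smooth part of $Q_{\lambda_0}$ has a $4\mu$-Lipschitz gradient. By Lemma 5, the minimizer of $Q_{\lambda_0}$ is within $25\nu/\mu$ of $z$. Starting from $z$, Fact 2(b) gives $x_0$ and $v_0$ with $\|v_0\|\le\tau'/2$ in $\lesssim\sqrt{\nu/\tau'}\le\sqrt K$ iterations.

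For $j\ge1$, put $\alpha_j=\lambda_j/K$ and

$$\phi_j=Q_{\lambda_j}+\frac{\alpha_j}2\|\cdot-x_{j-1}\|^2.$$

This function is $\alpha_j$-strongly convex, and its smooth part has a $4\lambda_j$-Lipschitz gradient. Let $x_j^*$ be its minimizer. Apply Fact 2(b) from $x_s=x_{j-1}-v_{j-1}/\alpha_j$. In $\lesssim\sqrt K$ iterations we obtain $x_j$ and $e_j\in\partial\phi_j(x_j)$ with $\|e_j\|\le\frac{\alpha_j}4\|x_s-x_j^*\|$. Set

$$v_j=e_j-\alpha_j(x_j-x_{j-1})\in\partial Q_{\lambda_j}(x_j).$$

Since $\alpha_j\|x_j-x_j^*\|\le\|e_j\|$, we have $3\|e_j\|\le\alpha_j\|x_j-x_s\|=\|e_j-(v_j-v_{j-1})\|$. Therefore

$$\|e_j\|\le\tfrac12\|v_j-v_{j-1}\|.\tag{15}$$

*Step 4: the subgradients stay small.* Put $w_j=\lambda_jB(x_j-z)$. Then $v_j-Bw_j\in\partial Q_0(x_j)$, and

$$x_j-x_{j-1}=\frac K{\lambda_j}(e_j-v_j),\qquad B(x_j-x_{j-1})=\frac{w_j-2w_{j-1}}{\lambda_j}.$$

Monotonicity of $\partial Q_0$ thus gives

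$$K\langle v_j-v_{j-1},v_j-e_j\rangle+\langle w_j-w_{j-1},w_j-2w_{j-1}\rangle\le0.$$

By (15), the first inner product is at least $\frac12(\|v_j\|^2-\|v_{j-1}\|^2)$. Hence

$$\begin{aligned}K(\|v_j\|^2-\|v_{j-1}\|^2)&\le2\langle w_j-w_{j-1},w_{j-1}\rangle-2\|w_j-w_{j-1}\|^2\\&\le\min\Big\{\tfrac12\|w_{j-1}\|^2,\ \|w_j\|^2-\|w_{j-1}\|^2\Big\}.\end{aligned}\tag{16}$$

We show by induction that $\|v_j\|\le\tau'$. By Lemma 5, the bound $\|v_i\|\le2\nu$ implies $\|w_i\|^2\le K\tau'^2/2$. If $\|v_{j-1}\|\le\tau'$, the first bound in (16) gives $\|v_j\|^2\le\frac54\tau'^2\le(2\nu)^2$. So Lemma 5 applies at index $j$ as well. Summing the second bound in (16) over the indices $1,\dots,j$, we get

$$K\|v_j\|^2\le K\|v_0\|^2+\|w_j\|^2\le\tfrac34K\tau'^2.$$

This completes the induction.

Since $\lambda_J=1$, the pair $(\hat x,v)=(x_J,v_J)$ has the required property. For small $r$, Step 3 costs $\lesssim(J+1)\sqrt K\lesssim\rho\,\Gamma(r)\log(1/r)$ calls, and so does Step 1. Lemma 1(b) now gives the bound on $W(r)$. ∎

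### 4.4 Proofs of Corollaries 1 and 2

Corollary 1(i) is Theorem 1 at $r=\sqrt\epsilon$, applied to the solver truncated at the stated number of calls.

For (ii), choose $\bar r$ so that, for $r\le\bar r$, Theorem 2 applies, $\Gamma(r)\le2\Gamma_*$, and Lemma 1(b) gives a unit step with $r(\hat x)\le r^{1+\rho/2}$. The numbers $\log(1/r(x^k))$ then grow by a factor of at least $1+\rho/2$ per iteration. Therefore

$$\sum_{k:\,r(x^k)>\epsilon}\rho\log\frac1{r(x^k)}\le(2+\rho)\log\frac1\epsilon,$$

which proves (ii). ∎

For $\rho<\gamma<3\rho/2$, Corollary 2 follows from Theorems 1 and 2, because $\Gamma(r)=\Theta(r^{-(\gamma-\rho)})$.

Let $\gamma\ge3\rho/2$. A solver for $\gamma$ also works for every smaller exponent, so Theorem 1 gives $W(r)\ge r^{-\rho/2+o(1)}$. Conversely, apply Fact 2(b) repeatedly to $q_k$, whose minimizer we denote by $x^*$. A run of $\lesssim\mu^{-1/2}$ iterations from $x_s$ returns a subgradient of norm at most $\mu\|x_s-x^*\|/4$, and so reduces the distance to $x^*$ by a factor of four. Starting from $x^k$, after $O(\log(1/r))$ runs the subgradient has norm at most $\tau$. Lemma 1(b) completes the proof. ∎

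## 5 Conclusions

The Luo–Tseng EB property gives IRPN the outer convergence order of the strongly convex case, but not its inner cost. With fixed parameters, the stopping rule forces a worst-case factor of at least $\kappa^{3/2}$ for $0<\rho<1$, and at least $\kappa^{5/2}$ for $\rho=1$ and $L_2>0$. No inner solver in our oracle model avoids this. Under (6), the loss disappears exactly when the tolerance $\tau$ is at least of the order of the model error $\nu$.

The lower bounds concern the worst case in high dimension. The hard starting point depends on the target accuracy, and we do not claim that hard inner problems recur along a single run. The solver of Theorem 2 serves to certify sharpness: it uses $\kappa$, $L_2$ and derivatives of $f$ away from $x^k$, and its constants are large. For $\rho=1$ and $c<2\kappa L_2$ we have only the lower bound, and the exact cost in that range remains open.
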